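# The best quadratization of a 0-1 polynomial program is hard to match, under lattice assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The root bound of the method PQCR of Elloumi, Lambert and Lazare depends on a quadratization, and these authors ask which quadratization is best. We prove a conditional limit on every efficient answer. We build cubic programs that count the violated clauses of a formula with $M$ clauses. Their optimal value is 1, and a quadratization with at most $5M$ additional variables has bound 1. Yet no polynomial-time algorithm that always returns a valid lower bound returns a positive one on all of them, unless the length of a shortest vector of an $n$-dimensional lattice can be approximated within $48n^{3/2}$ in time $2^{\tilde O(n^{2/3})}$. The algorithm may use any relaxation, or none. Under the same worst-case assumption, Resolution, tree-like Resolution and Sum-of-Squares are not weakly automatable. If Learning with Errors requires exponential time, two sharper statements hold. Enumerating all products of logarithmic degree is optimal up to a factor $O((\log\log M)^2)$ in the exponent. Moreover, polynomial time does not suffice even when the gap is closed by adding, to the standard quadratization, the products of only $(\log\log M)^5$ variables.

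## 1 Introduction

We study the lower bounds that can be computed efficiently for the problem

$$(P)\qquad \min\Big\{f(x)=\sum_S c_S\prod_{i\in S}x_i\ :\ x\in\{0,1\}^I\Big\},$$

where $f$ may have a constant term. The method PQCR [12] first introduces variables that stand for products of the initial ones. This step is called a quadratization. It then convexifies the resulting quadratic program by semidefinite programming, and runs a branch-and-bound. The experiments of [12] show that the root bound varies with the quadratization, and that paper closes by asking which choice gives the best bound.

Much earlier work measures quadratizations by their size [2]. For recursive McCormick linearizations, Raghunathan et al. [20] prove that minimizing the size is NP-hard, and they search for the best bound by integer programming. Khajavirad [17] shows that, in fixed degree, one tractable linear program dominates all these linearizations. So a good reformulation may be hard to find while its bound is easy to match. We ask whether some tractable bound matches all quadratizations of linear size.

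Proof complexity makes the same distinction. A proof system is *automatable* if its refutations can be found in time polynomial in the size of the formula and of its shortest refutation. It is *weakly automatable* if formulas with a short refutation can be told from satisfiable ones in polynomial time, by any means [5, 19]. Automating Resolution, Nullstellensatz or Polynomial Calculus is NP-hard [6, 11], and automating tree-like Resolution is hard under a parameterized assumption [1]. These results do not rule out weak automatability.

Weak automatability has been ruled out under cryptographic assumptions for stronger systems, from Extended Frege [18] down to Frege systems of sufficiently large constant depth [10]. Arteche, Carenini and Gray [4] base such results on Learning with Errors (LWE). For Resolution the question is a long-standing one, surveyed in [6]. The main evidence has been a reduction from parity games [8]. The closest construction that we know is a cryptosystem of Applebaum, Barak and Wigderson [3], which decrypts by testing a hidden set of logarithmically many constraints. It yields hardness of the type studied here, but from average-case assumptions on planted graphs and local pseudorandom generators.

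In this paper, $f$ counts the violated clauses of a 3-CNF formula with $M$ clauses. We obtain the following results.

- Suppose that a polynomial-time valid lower bound is positive whenever $\min f=1$ and some quadratization with at most $5M$ additional variables, of degree at most $\log M$, has bound 1. Then the gap shortest vector problem with factor $48n^{3/2}$ is solvable in time $2^{\tilde O(n^{2/3})}$ (Theorem 2), and LWE in time $2^{\tilde O(\sqrt n)}$ (Theorem 3). The fastest classical algorithms that we know for these problems take time $2^{\Theta(n)}$.
- The same conclusions follow if any proof system that simulates tree-like Resolution is weakly automatable (Corollary 2). To our knowledge, this is the first such result for Resolution under a lattice assumption.
- If LWE cannot be solved in time $2^{o(n)}$, then no such bound is computable in time $M^{o(\log M/(\log\log M)^2)}$, while $M^{O(\log M)}$ suffices. Under this assumption, polynomial time does not even suffice to tell satisfiable formulas from those with a contradiction on $(\log\log M)^5$ variables (Theorem 3).

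The idea is the following. A system of congruences can be refuted by one well-chosen combination of its rows. We cut the unknown multiplier into a few pieces and write constraints for every possible value of each piece, as in the meet-in-the-middle method [16]. The constraints of the correct pieces form a narrow contradiction, which a small quadratization captures. The program itself is built without knowing these pieces. Working with formulas of subexponential size is an idea from [10].

Section 2 builds the programs, and Section 3 builds their quadratizations. Section 4 applies the construction to two lattice problems and discusses its scope. Section 5 concludes. Logarithms are in base 2, and $\tilde O$ hides powers of $\log n$.

## 2 Phase 1: From a system of congruences to a cubic program

For $\theta$ in $\mathbb R$ or $\mathbb R/\mathbb Z$, let $\|\theta\|$ be the distance from $\theta$ to the nearest integer. It satisfies the triangle inequality.

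**Definition 1.** A *system* is a pair $(A,u)$, where $A\in\mathbb Q^{\ell\times m}$ has columns $a_1,\dots,a_m$, and $u\in\mathbb Q^\ell$.

- It is *feasible* if $Ar-u\in\mathbb Z^\ell$ for some $r\in\{0,1\}^m$.
- It is *refutable* if some $s\in\{0,1\}^\ell$ satisfies $\|s\cdot u\|\ge 1/6$ and $\sum_j\|s\cdot a_j\|\le 1/12$.

No system is both, since feasibility gives $\|s\cdot u\|\le\sum_j\|s\cdot a_j\|$.

**Example 1.** Consider $\frac12r_1+\frac13r_2\equiv\frac12$ and $\frac12r_1+\frac23r_2\equiv\frac23$ modulo 1. Each congruence alone has a binary solution. Their sum reads $0\equiv\frac16$, so the system is refutable with $s=(1,1)$.

A *formula* is a list of clauses with at most three literals each. For a clause $C$, let $V_C$ be the polynomial equal to 1 when $C$ is violated and to 0 otherwise. The program $(P)$ of the formula has objective $f=\sum_CV_C$, of degree at most 3.

**Definition 2.** A *chain* of length $T$ and width $w$ in a formula is a sequence $\psi_1,\dots,\psi_T$ of disjoint sets of its clauses such that:

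- their union is unsatisfiable;
- each $\psi_\tau$ involves at most $w$ variables;
- $\psi_\tau$ and $\psi_{\tau'}$ share no variable when $|\tau-\tau'|\ge2$.

### 2.1 The construction

Fix a system $(A,u)$. Set
$$p=\lceil\log(16\ell m)\rceil,\qquad q=2^p,\qquad \Gamma=\tfrac1q\mathbb Z/\mathbb Z,$$
and choose an integer parameter $\lambda\ge p$.

Partition the rows into $K=\lceil\ell/\lambda\rceil$ groups of at most $\lambda$ rows. Let $\Sigma$ be the set of nonzero vectors of $\{0,1\}^\ell$ whose support lies in a single group. For $\sigma\in\Sigma$, define $v^\sigma\in\Gamma^m$ by rounding, so that
$$\|v^\sigma_j-\sigma\cdot a_j\|\le \frac1{2q}\qquad(1\le j\le m).$$

Partition the columns into $T=\lceil m/\lfloor\lambda/p\rfloor\rceil$ groups $J_1,\dots,J_T$ of at most $\lambda/p$ columns. We write $v|_\tau$ for the restriction of a vector $v$ to $J_\tau$.

There are three kinds of unknowns:

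- a bit $z$;
- $h_\tau(v)\in\Gamma$, for $1\le\tau\le T$ and $v\in\Gamma^{J_\tau}$;
- $t_\tau(\sigma)\in\Gamma$, for $0\le\tau\le T$ and $\sigma\in\Sigma$.

For all $1\le\tau\le T$, all $v,v'\in\Gamma^{J_\tau}$ and all $\sigma\in\Sigma$, we impose

$$
\begin{aligned}
&h_\tau(v)+h_\tau(v')=h_\tau(v+v'), &&(1)\\
&\|h_\tau(v)\|\le\textstyle\sum_{j\in J_\tau}\|v_j\|, &&(2)\\
&t_0(\sigma)=0, &&(3)\\
&t_\tau(\sigma)=t_{\tau-1}(\sigma)+h_\tau(v^\sigma|_\tau), &&(4)\\
&z=1\ \Rightarrow\ \|t_T(\sigma)-\sigma\cdot u\|\le m/(2q), &&(5)\\
&z=1. &&(6)
\end{aligned}
$$

The intended value of $h_\tau(v)$ is $\sum_{j\in J_\tau}r_jv_j$. Thus $h_\tau$ is the table of a linear function, and (1) is the linearity test of [9].

We encode each element of $\Gamma$ by $p$ bits. Each constraint (1)–(5) tests an addition modulo $2^p$ or membership in a fixed arc of $\Gamma$. It is therefore checked by a circuit with $O(p)$ gates of fan-in at most two. We give each gate its own variable, write the clauses that define this variable, and add a unit clause for the output of each circuit. Constraint (6) is a single unit clause. The resulting formula is denoted by $\Phi_\lambda(A,u)$.

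### 2.2 Properties of the formula

**Lemma 1.** *The formula $\Phi_\lambda(A,u)$ has $2^{O(\lambda)}$ clauses. It can be built in time $2^{O(\lambda)}$ times a polynomial in the size of $(A,u)$. Moreover:*

*(i) if the system is feasible, then $\min f=0$;*

*(ii) if the system is refutable, then $\min f=1$, and the formula contains a chain of length $T\le\min\{m,\,1+2mp/\lambda\}$ and width $w=O\big(p(1+\ell/\lambda)\big)$.*

*Proof.* We have $|\Gamma^{J_\tau}|\le2^\lambda$ and $|\Sigma|\le K2^\lambda$, and each of $K,T,p$ is at most $q\le2^\lambda$. This gives the size and the running time. The bound on $T$ follows from $\lfloor\lambda/p\rfloor\ge\max\{1,\lambda/(2p)\}$.

*(i)* Let $r$ be a solution. Set $z=1$, give the $h_\tau$ their intended values, and define the $t_\tau$ by (3) and (4). Then (1) and (2) hold. Further, $t_T(\sigma)=\sum_jr_jv_j^\sigma$ is within $m/(2q)$ of $\sigma\cdot Ar$, which equals $\sigma\cdot u$ modulo 1. Hence (5) holds.

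*(ii)* If we set all unknowns to zero and evaluate the gates, only clause (6) is violated. Thus $\min f\le1$, and it remains to exhibit the chain.

Let $s$ be as in Definition 1. It is nonzero, so cutting it along the row groups gives $s=\sigma_1+\dots+\sigma_k$ with distinct $\sigma_i\in\Sigma$ and $1\le k\le K$. Put $v^{(i)}=v^{\sigma_1}+\dots+v^{\sigma_i}$. Let $\psi_\tau$ consist of the clauses of the following constraints with index $\tau$:

- constraint (1) for the pairs $(v^{(i-1)}|_\tau,\,v^{\sigma_i}|_\tau)$, $2\le i\le k$;
- constraint (2) for $v^{(k)}|_\tau$;
- constraint (4) for $\sigma_1,\dots,\sigma_k$.

Add to $\psi_1$ the constraints (3) for $\sigma_1,\dots,\sigma_k$. Add to $\psi_T$ the constraints (5) for the same vectors, together with (6).

Each $\psi_\tau$ involves $O(Kp)$ Boolean variables. The only variables shared by two of these sets are the bits of the $t_\tau(\sigma_i)$, which occur in $\psi_\tau$ and $\psi_{\tau+1}$ only.

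Suppose that all the selected constraints hold. By (3), (4) and then (1),
$$\sum_{i=1}^k t_T(\sigma_i)=\sum_{\tau=1}^T\sum_{i=1}^k h_\tau(v^{\sigma_i}|_\tau)=\sum_{\tau=1}^T h_\tau(v^{(k)}|_\tau).$$
By (2) and the rounding bound,
$$\Big\|\sum_i t_T(\sigma_i)\Big\|\le\sum_j\|v_j^{(k)}\|\le\sum_j\|s\cdot a_j\|+\frac{km}{2q}.$$
By (5) and (6), $s\cdot u$ is within $km/(2q)$ of $\sum_it_T(\sigma_i)$. Since $k\le\ell$, we obtain
$$\frac16\le\|s\cdot u\|\le\frac1{12}+\frac{\ell m}{q}\le\frac1{12}+\frac1{16},$$
which is false. So the union of the $\psi_\tau$ is unsatisfiable. ∎

## 3 Phase 2: A small quadratization that closes the gap

### 3.1 The bound of a quadratization

Following Definitions 1 and 2 of [12], we describe a quadratization by a family $\mathcal E$ of nonempty subsets of $I$. The member $E$ stands for the variable $x^E=\prod_{i\in E}x_i$, of degree $|E|$. The family contains the singletons. Its other members, the *additional variables*, are unions of two smaller members. Each nonconstant monomial of $f$ must be a product of two variables.

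The equalities in the semidefinite program of [12] say exactly that the matrix entry indexed by $E$ and $F$ depends only on $E\cup F$. By Theorem 1 of [12], the root bound of PQCR is therefore
$$LB(\mathcal E)=\min\Big\{\sum_Sc_Sy_S\ :\ y_\emptyset=1,\quad Y=(y_{E\cup F})_{E,F\in\mathcal E\cup\{\emptyset\}}\succeq0\Big\}.$$
This bound is at most $\min f$, and it does not decrease when $\mathcal E$ grows. We use two standard facts.

**Lemma 2.** *(i) Suppose that, on $\{0,1\}^I$, the function $f-\gamma$ is a sum of squares of linear combinations of 1 and the $x^E$, $E\in\mathcal E$. Then $LB(\mathcal E)\ge\gamma$.*

*(ii) The value $LB(\mathcal E)$ can be computed within $1/8$ in time polynomial in the sizes of $f$ and $\mathcal E$.*

*Proof.* (i) Multilinear monomials are linearly independent on the cube. Hence a feasible $y$ defines a linear functional by $x^{E\cup F}\mapsto y_{E\cup F}$. It maps the square of a combination with coefficient vector $g$ to $g^{\top}Yg\ge0$, and it maps $f-\gamma$ to $\sum_S c_Sy_S-\gamma$.

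(ii) Feasible points lie in $[-1,1]$ coordinatewise. The moments $y_S=2^{-|S|}$ of the uniform distribution give a positive definite matrix of polynomial bit size. The feasible set thus contains a ball around this point whose radius has polynomial bit size, and the ellipsoid method applies [14]. ∎

### 3.2 Using a chain

The *standard quadratization* of a formula contains, for each clause, all products of two or three of its variables. It has at most four additional variables per clause. The next lemma is a version of the classical exactness argument for small treewidth [23].

**Lemma 3.** *Suppose that a formula contains a chain of length $T$ and width $w$. Then one can add to the standard quadratization at most $T2^w$ variables, each of degree at most $w$, so that the bound becomes at least 1.*

*Proof.* Let $U_\tau$ be the set of variables of $\psi_\tau$. Add all nonempty subsets of each $U_\tau$. The result is a quadratization.

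Put $f_\tau=\sum_{C\in\psi_\tau}V_C$. Let $S_\tau=U_\tau\cap U_{\tau+1}$ for $1\le\tau<T$, and $S_0=S_T=\emptyset$. Define $\varphi_0=0$ and
$$\varphi_\tau(x)=\min\{f_1(x')+\dots+f_\tau(x')\ :\ x'\text{ agrees with }x\text{ on }S_\tau\}.$$
Then $\varphi_T$ is a constant, and $\varphi_T\ge1$ because the chain is unsatisfiable.

The function $g_\tau=\varphi_{\tau-1}+f_\tau-\varphi_\tau$ depends only on $U_\tau$. We show that it is nonnegative. Given $x$, take $x'$ attaining $\varphi_{\tau-1}(x)$, and overwrite it by $x$ on $U_\tau$. This does not change $f_1+\dots+f_{\tau-1}$, because the earlier sets meet $U_\tau$ only in $S_{\tau-1}$. The new point agrees with $x$ on $S_\tau$. Hence $\varphi_\tau(x)\le\varphi_{\tau-1}(x)+f_\tau(x)$.

We now have
$$f-\varphi_T=\sum_{\tau=1}^T\big(\sqrt{g_\tau}\big)^2+\sum_{C\text{ outside the chain}}V_C^2 .$$
Every function of the variables of $U_\tau$, or of one clause, is a linear combination of 1 and their products. Lemma 2(i) concludes the proof. ∎

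A *branching tree* for a formula is a decision tree on its variables in which the partial assignment at each leaf violates a clause.

**Lemma 4.** *A formula with a chain of length $T$ and width $w$ has a branching tree of depth at most $w(1+\log T)$.*

*Proof.* We maintain an interval of the chain that no extension of the current partial assignment satisfies. At the root it is the whole chain. Branch on all unassigned variables of the middle set $\psi_\tau$, and stop if one of its clauses is violated. Otherwise, the parts of the interval to the left and right of $\tau$ share no variable, so one of them has no satisfying extension. Continue with that part, which is at most half as long. ∎

### 3.3 The reduction

**Definition 3.** Among formulas with $\min f=1$, we consider three classes. Here $M$ denotes the number of clauses.

- $\mathcal Q$: some quadratization with at most $5M$ additional variables, each of degree at most $\log M$, has bound 1.
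- $\mathcal T$: there is a branching tree of depth at most $\log M$.
- $\mathcal C$: some unsatisfiable set of clauses involves at most $(\log\log M)^5$ variables.

An algorithm *detects* a class if it accepts all its members and rejects all satisfiable formulas.

For large $M$, Lemmas 3 and 4 with $T=1$ give $\mathcal C\subseteq\mathcal Q\cap\mathcal T$. For a formula in $\mathcal C$, adding $M^{o(1)}$ products to the standard quadratization closes the gap.

**Theorem 1.** *Let $(A,u)$ be a system. Take either*
$$\mathcal X=\mathcal Q,\ \ \lambda=p+\lceil\sqrt{\ell p}\,\rceil,\qquad\text{or}\qquad \mathcal X=\mathcal T,\ \ \lambda=p^2+\lceil p\sqrt\ell\,\rceil .$$
*In time $2^{O(\lambda)}$ times a polynomial in the size of $(A,u)$, one can build a formula with $M=2^{\Theta(\lambda)}$ clauses that is satisfiable if the system is feasible, and belongs to $\mathcal X$ if the system is refutable.*

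*Proof.* Build $\Phi_\lambda(A,u)$. Add unit clauses on new variables until $M=2^{c\lambda}$, where $c$ is a large absolute integer constant. This preserves $\min f$ and all chains. The feasible case is Lemma 1(i).

In the refutable case, take the chain of Lemma 1(ii), and note that $1+\log T\le p$. With the first choice of $\lambda$, we have $w=O(\lambda)$, so $T2^w\le M$ for large $c$. Lemma 3 then puts the formula in $\mathcal Q$. With the second choice, we have $w(1+\log T)=O(p^2+p^2\ell/\lambda)=O(\lambda)$. Lemma 4 then puts the formula in $\mathcal T$. ∎

## 4 Hardness results

We apply Theorem 1 to two problems. The first gives a deterministic reduction from a worst-case problem. The second gives nearly tight running times. We write $|b|$ for the Euclidean norm of $b$.

### 4.1 The shortest vector problem

An instance of $\mathrm{GapSVP}_\gamma$ is a basis of a lattice $L\subseteq\mathbb Z^n$ and an integer $\delta\ge1$. We consider instances of bit size polynomial in $n$. Let $\mu(L)$ be the length of a shortest nonzero vector of $L$. The task is to distinguish $\mu(L)\le\delta$ from $\mu(L)>\gamma\delta$.

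We use two published results.

- **Schnorr [22].** For $2\le k\le n$, a deterministic algorithm finds, in any rational lattice $\Lambda\ne\{0\}$ in $\mathbb R^n$, a nonzero vector of length at most $k^{O(n/k)}\mu(\Lambda)$. Its running time is $k^{O(k)}$ times a polynomial in the input size.
- **Banaszczyk [7, Lemma 1.5].** Let $\rho(X)=\sum_{x\in X}e^{-\pi|x|^2}$. Let $\Lambda$ have rank $d$, and let $b$ be in its span. The points of $\Lambda+b$ of length greater than $\sqrt d$ have total $\rho$-mass at most $2(\sqrt{2\pi e}\,e^{-\pi})^d\rho(\Lambda)\le2\cdot5^{-d}\rho(\Lambda)$.

The second result has a well-known consequence for the dual lattice $\Lambda^*$, which consists of the vectors in the span of $\Lambda$ that have integer inner product with all of $\Lambda$.

**Lemma 5.** *Let $\Lambda$ have rank $d\ge2$, and let $b$ be a point of its span at distance more than $D>0$ from $\Lambda$. Then some $\omega\in\Lambda^*$ satisfies $|\omega|\le d/D$ and $\|\omega\cdot b\|\ge1/6$.*

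*Proof.* By scaling, assume $D=\sqrt d$. Draw $\omega\in\Lambda^*$ with probability proportional to $e^{-\pi|\omega|^2}$. Poisson summation and Banaszczyk's bound give
$$\mathbb E\cos(2\pi\,\omega\cdot b)=\rho(\Lambda+b)/\rho(\Lambda)\le0.08 .$$
The same bound, applied to $\Lambda^*$, gives $\Pr[|\omega|>\sqrt d]\le0.08$. If every $\omega$ of length at most $\sqrt d$ had $\|\omega\cdot b\|<1/6$, the expectation would be at least $0.92/2-0.08>0.08$. ∎

**Theorem 2.** *If $\mathcal Q$ or $\mathcal T$ can be detected in polynomial time, then $\mathrm{GapSVP}_\gamma$ with $\gamma=48n^{3/2}$ can be solved in deterministic time $2^{\tilde O(n^{2/3})}$.*

*Proof.* We use Schnorr's algorithm with $k=\lceil n^{2/3}\rceil$. It runs in time $2^{\tilde O(n^{2/3})}$, and its approximation factor is bounded by an integer $\alpha=2^{\tilde O(n^{1/3})}$.

*Step 1: a short basis.* We construct $b_1,b_2,\dots\in L$ so that each initial segment is a basis of the intersection of $L$ with its span. Given $b_1,\dots,b_{i-1}$, project $L$ orthogonally to these vectors, and stop if the projection is $\{0\}$. Otherwise, run Schnorr's algorithm on the projection, and divide its output by an integer to make it primitive. Stop if this vector is longer than $\alpha\delta$. If it is not, lift it to $b_i\in L$ with Gram–Schmidt coefficients in $[-\frac12,\frac12]$.

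Let $b_1,\dots,b_d$ be the result. All Gram–Schmidt vectors have length at most $\alpha\delta$, so $|b_i|\le\sqrt n\,\alpha\delta$. In particular, bit sizes remain polynomial. The last projection has no nonzero vector of length at most $\delta$. Hence every vector of $L$ of length at most $\delta$ is an integer combination of $b_1,\dots,b_d$. If $d\le1$ we answer directly, so assume $d\ge2$.

*Step 2: cosets.* As in [13], let $L_i$ have basis $b_1,\dots,2b_i,\dots,b_d$.

- If $\mu(L)\le\delta$, a shortest vector $e$ has an odd coefficient on some $b_i$, since otherwise $e/2\in L$. Then $e\in b_i+L_i$.
- If $\mu(L)>\gamma\delta$, every $b_i$ is at distance more than $\gamma\delta$ from $L_i$, because $b_i+L_i\subseteq L\setminus\{0\}$.

*Step 3: one system for each $i$.* Let $\omega_1,\dots,\omega_\ell$ list the vectors $\pm2^\nu b^*$, where $b^*$ ranges over the dual of the above basis of $L_i$, and $0\le\nu\le\lfloor\log\alpha\rfloor$. Let $g_1,\dots,g_m$ list the vectors $\pm2^\nu\epsilon$, where $\epsilon$ ranges over the standard basis of $\mathbb Z^n$, and $0\le\nu\le\lfloor\log\delta\rfloor$. Define
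$$A_{\kappa j}=\omega_\kappa\cdot g_j,\qquad u_\kappa=\omega_\kappa\cdot b_i .$$

Suppose that $e\in b_i+L_i$ and $|e|\le\delta$. Binary expansion gives $e=\sum_jr_jg_j$ with $r\in\{0,1\}^m$. Then $(Ar-u)_\kappa=\omega_\kappa\cdot(e-b_i)$ is an integer. So the system is feasible.

Suppose instead that $\mu(L)>\gamma\delta$. Lemma 5 gives $\omega\in L_i^*$ with $|\omega|\le n/(\gamma\delta)$ and $\|\omega\cdot b_i\|\ge1/6$. The coordinates of $\omega$ in the dual basis are its inner products with the basis of $L_i$. They are integers of absolute value at most $2\sqrt n\,\alpha\delta\,|\omega|\le\alpha$. Hence $\omega=\sum_\kappa s_\kappa\omega_\kappa$ for some $s\in\{0,1\}^\ell$. We have $s\cdot u=\omega\cdot b_i$ and
$$\sum_j\|s\cdot a_j\|\le\sum_j|\omega\cdot g_j|\le4\delta\sqrt n\,|\omega|\le\frac{4n^{3/2}}\gamma=\frac1{12}.$$
So all $d$ systems are refutable.

*Step 4: the decision.* Apply Theorem 1 to each system, and run the detecting algorithm on the $d$ formulas. Answer that $\mu(L)>\gamma\delta$ exactly when all of them are accepted. This is correct by Steps 2 and 3. Since $\ell=\tilde O(n^{4/3})$ and $p=O(\log n)$, we have $\lambda=\tilde O(n^{2/3})$, which gives the running time. ∎

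We can now return to the question of [12].

**Corollary 1.** *Assume that $\mathrm{GapSVP}_{48n^{3/2}}$ cannot be solved in time $2^{\tilde O(n^{2/3})}$. Then no polynomial-time algorithm does either of the following:*

*(i) return a valid lower bound on $\min f$ for every formula, and a positive one for every formula in $\mathcal Q$;*

*(ii) return, for every formula in $\mathcal Q$, a quadratization of any size whose bound is at least $1/2$.*

*Proof.* In case (i), the sign of the bound detects $\mathcal Q$. In case (ii), reject unless the output is a quadratization. Otherwise compute its bound within $1/8$ by Lemma 2(ii), and accept if the result exceeds $1/4$. This also detects $\mathcal Q$. ∎

In the relative measure of [12], every polynomial-time bound thus has, under this assumption, a gap of at least 100% on some instances where a quadratization of linear size has gap 0.

For the next statement, weak automatability means that a polynomial-time algorithm, given a formula and a size bound in unary, accepts if there is a refutation within that size and rejects if the formula is satisfiable.

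**Corollary 2.** *If a proof system that polynomially simulates tree-like Resolution is weakly automatable, then $\mathcal T$ can be detected in polynomial time. The same holds for Nullstellensatz, Polynomial Calculus, Sherali–Adams and Sum-of-Squares. Under the assumption of Corollary 1, none of these systems is weakly automatable.*

*Proof.* A branching tree of depth at most $\log M$ gives a tree-like Resolution refutation with at most $M$ leaves. Also, the indicators of its leaves sum to 1. Each is a multiple of some $V_C$ and expands into at most $M$ monomials. This identity is a Nullstellensatz refutation of polynomial size, which the other three algebraic systems simulate. So members of $\mathcal T$ have refutations of a fixed polynomial size in each system, and we run the algorithm with this size bound. The last claim follows from Theorem 2. ∎

### 4.2 The Learning with Errors problem

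Let $Q$ be the least prime above $n^3$, and set $\ell=(n+1)\lceil\log Q\rceil$ and $m=2\ell$. An LWE instance consists of a uniform matrix $B\in\mathbb Z_Q^{n\times m}$ and a row vector $\beta\in\mathbb Z_Q^m$. There are two cases:

- $\beta$ is uniform and independent of $B$;
- $\beta=\xi^{\top}B+e$, where $\xi\in\mathbb Z_Q^n$ is uniform and the $e_j$ are independent centered Gaussians of standard deviation $\sqrt n$, rounded to integers.

To *solve LWE* is to distinguish the two cases, by a randomized algorithm, with advantage at least $1/3$ for all large $n$. These parameters lie in the range of Regev's worst-case quantum reduction [21]. The known attacks are analyzed in [15]. The systems in the next proof come from the encryption scheme of [21].

**Theorem 3.** *(i) If $\mathcal Q$ or $\mathcal T$ can be detected in polynomial time, then LWE can be solved in time $2^{\tilde O(\sqrt n)}$.*

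*(ii) If $\mathcal Q$ can be detected in time $M^{o(\log M/(\log\log M)^2)}$, then LWE can be solved in time $2^{o(n)}$.*

*(iii) If $\mathcal C$ can be detected in polynomial time, then LWE can be solved in time $2^{o(n)}$.*

*Proof.* Append the row $\beta$ to $B$ to obtain $B'$, and draw $u'\in\mathbb Z_Q^{n+1}$ uniformly. Represent residues by integers in $[0,Q)$. For each row $B'_i$ and each $0\le\nu<\lceil\log Q\rceil$, give $A$ the row $2^\nu B'_i/Q$ and give $u$ the entry $2^\nu u'_i/Q$.

Suppose that $\beta$ is uniform. The vectors $B'r-u'$, for $r\in\{0,1\}^m$, are uniform and pairwise independent. Indeed, $B'r-u'$ is uniform given $B'$, and $B'(r-r')$ is uniform for $r\ne r'$. By Chebyshev's inequality, none of them is zero with probability at most $Q^{n+1}/2^m=o(1)$. So the system is feasible with probability $1-o(1)$.

Suppose that $\beta=\xi^{\top}B+e$. Let $s$ consist of the binary digits of the residues of $(-\xi,1)$. Then $s\cdot a_j\equiv e_j/Q$ modulo 1. Since $\mathbb E\sum_j|e_j|\le m(\sqrt n+1)=o(Q)$, we have $\sum_j\|s\cdot a_j\|\le1/12$ with probability $1-o(1)$. Also, $s\cdot u$ is uniform on $\frac1Q\mathbb Z/\mathbb Z$. So the system is refutable with probability at least $2/3-o(1)$.

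It therefore suffices to distinguish feasible from refutable systems with $\ell,m=\Theta(n\log n)$ and $p=\Theta(\log n)$.

(i) Both choices in Theorem 1 give $\lambda=\tilde O(\sqrt n)$.

(ii) The first choice gives $\log M=\Theta(\sqrt n\log n)$. Hence $(\log M)^2/(\log\log M)^2=\Theta(n)$, and the detecting algorithm runs in time $2^{o(n)}$.

(iii) Take $\lambda=\lceil n/(\log n)^{1/4}\rceil$ in Lemma 1, and pad the formula to $M=2^{\Theta(\lambda)}$ clauses as before. In the refutable case, the length and the width of the chain are both $O((\log n)^{9/4})$. The whole chain thus involves $O((\log n)^{9/2})$ variables. Since $\log\log M\sim\log n$, the formula belongs to $\mathcal C$ for large $n$. The total running time is $2^{O(\lambda)}=2^{o(n)}$. ∎

### 4.3 A short discussion on the scope of the results

**The running time is nearly tight.** The quadratization that contains all products of at most $\log M$ variables dominates those in the definition of $\mathcal Q$. Its bound is the Lasserre bound of that order. By Lemma 2(ii), it detects $\mathcal Q$ in time $M^{O(\log M)}$. If LWE cannot be solved in time $2^{o(n)}$, Theorem 3(ii) shows that the promise that only $5M$ of these products matter saves at most a factor $O((\log\log M)^2)$ in the exponent.

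**Quadratizations obtained by substitution alone.** Lemma 3 adds products that divide no monomial of $f$. The definitions of [12] allow this, but the procedures tested there only substitute inside monomials. In fixed degree, all such quadratizations are dominated by one of polynomial size. In unbounded degree, the hardness persists. Consider
$$f'=500M\,f+\sum_{i=1}^{5M}x'_i\prod_{j\in I}x_j ,$$
where the $x'_i$ are new variables. Then $\min f'=500M\min f$.

For a formula in $\mathcal Q$, successive substitutions in the $i$-th new monomial can create the $i$-th additional variable of its exact quadratization. Complete the substitutions arbitrarily. In the relaxation, $f$ contributes at least 1 and each new monomial at least $-1$. The bound is therefore at least $495M$, within 1% of the optimum. A valid bound that is positive on all these programs would again detect $\mathcal Q$.

**The type of assumption.** Satisfiable formulas and members of $\mathcal T$ both have short certificates, of satisfiability and of unsatisfiability respectively. A polynomial many-one reduction from SAT to the problem of telling them apart would thus give NP = coNP. This is why we start from problems that have certificates on both sides.

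## 5 Conclusion

We have built cubic programs on which a quadratization of linear size makes the root bound of PQCR exact. Under a worst-case lattice assumption, no polynomial-time method certifies even a positive bound on all of them. This limits every rule for choosing a quadratization, and also every relaxation that might replace PQCR. The same programs rule out, under the same assumption, the weak automatability of Resolution and Sum-of-Squares.

The results are conditional, and they concern constructed instances rather than the benchmarks of [12]. Two questions remain open. Our programs separate the optimal values 0 and 1, and we do not know whether the hardness persists for 0 and a constant fraction of $M$. We also do not know whether products of large degree make the problem harder than quasi-polynomial.
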